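# The Revenue Cost of Bid Privacy in Digital Goods Auctions with Uniform Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

In a digital goods auction, a seller offers an item to all buyers at the single price that maximises her revenue. Even when this price is computed securely, it equals one of the bids. Ah-Fat and Huth measured the resulting leakage for two and three buyers. We determine how far it can be reduced by a seller who gives up some revenue.

Let $n$ bids be independent and uniform on $\{1,\dots,m\}$, with $m\ge2$ and $n\le m^3$. The best price fixed in advance loses $D_0=\Theta(mn^{1/3})$ in expected revenue. For $D\le0.99D_0$, consider all randomised single-price rules that lose at most $D$. We prove that the least advantage they can leave to an attacker who sees the price and guesses a bid is
$$\Theta\left(\frac{1}{D+\min(n,\sqrt{nm})}\right).$$
A deterministic rule, which optimises over an evenly spaced price list, attains this order. The advantage can be made zero exactly when $D\ge D_0$. For fixed $n$, as $D\to\infty$ with $D=o(m)$, we also find the exact leading constant and a rule that approaches it.

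## 1 Introduction

Secure Multi-Party Computation (SMC) lets several parties evaluate a function while revealing nothing beyond its output. The output itself may still say a great deal. In a digital goods auction, the output is the revenue-maximising sales price, and this price is always somebody's bid.

Ah-Fat and Huth [1] quantified this effect for bids that are uniform on $\{1,\dots,m\}$. They showed that, as $m$ grows, the min-entropy of a bid given the price tends to $\log2$ with two buyers and to $\log3$ with three. They conjectured the limit $\log n$ for $n$ buyers. Almost all of the initial $\log m$ bits are thus lost. They also asked whether the leakage from an output is truly unavoidable.

A seller can announce a different price, but she pays for doing so. How much privacy does a given amount of revenue buy? Could a sophisticated rule exploit the bids collectively while saying almost nothing about any one of them?

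The aim of this work is to answer these questions in the model of [1]. We allow the price to be any randomised function of the bids. The *loss* of such a rule is its expected shortfall from the optimal revenue. Its *advantage* is the amount by which the price raises the probability of guessing the most exposed bid. We write $A^*(D)$ for the least advantage achievable with loss at most $D$, and $D_0$ for the loss of the best constant price.

Our main result holds for $m\ge2$ and $n\le m^3$. There are absolute constants $c,C>0$ such that, for $0<\theta\le1$ and $0\le D\le(1-\theta)D_0$,
$$\frac{c\,\theta^2}{D+\min(n,\sqrt{nm})}\ \le\ A^*(D)\ \le\ \frac{C}{D+\min(n,\sqrt{nm})}.$$
There are no logarithmic gaps. For $n\le m$, it follows that the best achievable min-entropy is $\log\min(m,n+D)+\mathcal O(1)$. The bounds remain tight when $D$ is much larger than $m$, where the leakage is only a small fraction of a bit.

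The lower bound rests on the following idea. If a price says little about each bid, then raising it slightly costs little revenue on average. A private rule can therefore be rounded to a coarse price list almost for free. However, we show that even the best price on a coarse list loses a definite amount.

We then return to a fixed number of parties, as in [1]. When $D\to\infty$ and $D=o(m)$, we prove that $A^*(D)\sim\kappa_n/D$ for an explicit constant $\kappa_n$. We have $\kappa_2\approx0.32$, $\kappa_3\approx0.29$ and $\kappa_n\to1/4$.

Section 2 reviews related works and Section 3 gives background. Section 4 defines pricing rules. Section 5 proves the bounds for multi-party auctions, and Section 6 derives the exact constants. Sections 7 and 8 discuss the results and conclude.

## 2 Related Works

We describe the closest results and the ideas that we borrow.

**Secure Multi-Party Computation.** The closest work is [1], which treats the exact optimal price only. We adapt its substitution lemma to price lists. Feigenbaum et al. [2] study approximations that reveal no more than the exact output. Ah-Fat and Huth [3, 4] optimise randomised outputs under bounds on their distortion. Our constraint is on revenue, so the cost of moving the price depends on all the bids.

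**Differential Privacy.** McSherry and Talwar [5] price digital goods with the exponential mechanism, and evenly spaced price lists are standard in that setting [6]. Diana et al. [7] prove a worst-case lower bound for private call auctions. Our lower bound holds on average over uniform bids. It assumes only that each bid is hard to guess from the price alone, which is a weaker requirement than pure differential privacy.

**Quantitative Information Flow.** We use min-entropy as in Smith [8]. Pääkkönen [9] shows that uniform noise minimises maximal leakage among independent additive masks of one secret with a given mean absolute size. The elementary peak–moment inequality used there also appears in Section 6, where the noise may depend on every input. Rassouli, Rosas and Gündüz [10] show that an output can be informative about a dataset while being independent of each record. Our lower bound covers rules of this kind. Lemma 2 is in the spirit of bounds on generalisation error in terms of information about individual samples [11].

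**Probability.** The scales $n^{-1/3}$ and $n^{1/3}$ in Lemma 1 are those of cube-root asymptotics [12], and its proof is a standard peeling argument. Lemmas 5 and 6 are analogues of the square-root discretisation error for the maximum of Brownian motion [13]. To obtain them for finite $n$ and $m$, we use a formula of Diaconis and Hicks [14] for parking functions.

## 3 Background

Write $[m]=\{1,\dots,m\}$. The vulnerability and the min-entropy of an input $X$ given an output $O$ are
$$\mathrm V(X\mid O)=\sum_o\max_x\Pr(X=x,O=o),\qquad \mathrm H(X\mid O)=-\log\mathrm V(X\mid O).$$
The vulnerability is the success probability of the best guess of $X$ from $O$. It cannot increase when $O$ is replaced by a function of $O$.

**Assumption 1.** *Throughout, the bids $X_1,\dots,X_n$ are independent and uniform on $[m]$, where $m\ge2$ and $1\le n\le m^3$.*

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Besides Doob's $L^2$ inequality, we use three known results.

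* **FKG inequality** [15]. Suppose that a probability density $f$ on $\mathbb R^b$ satisfies $f(u\vee u')f(u\wedge u')\ge f(u)f(u')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then any two bounded, coordinatewise non-increasing functions have non-negative covariance.

* **Binomial tails.** By the Berry–Esseen theorem, for each $t>0$, a binomial variable $J$ whose variance is large enough in terms of $t$ satisfies $\Pr(J\le\mathbb EJ-t\sqrt{\operatorname{Var}J})\ge c(t)>0$.

* **Parking functions** [14, Corollary 1]. A parking function of length $r$ is a sequence in $[r]^r$ whose $i$-th smallest entry is at most $i$, for every $i$. There are $(r+1)^{r-1}$ of them. The number with first entry $j$ is
$$\sum_{k=j}^{r}\binom{r-1}{k-1}k^{k-2}(r+1-k)^{r-1-k}.\tag{1}$$

## 4 Pricing Rules for Digital Goods Auctions

For an integer price $1\le p\le m+1$, the number of buyers and the revenue are
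$$N(p)=|\{i:X_i\ge p\}|,\qquad R(p)=pN(p).$$
Let $R^*=\max_pR(p)$ and $\bar p=(m+1)/2$. The expected revenue at a fixed price is
$$\bar R(p)=\frac nm\,p(m+1-p)=\frac nm\left(\bar p^{\,2}-(p-\bar p)^2\right).$$
It is maximised by $p_0=\lceil m/2\rceil$.

**Definition 1.** *A pricing rule is a price $O\in[m]$ computed from the bids and independent randomness. Its loss, vulnerability and advantage are*
$$L(O)=\mathbb E[R^*-R(O)],\qquad V(O)=\max_i\mathrm V(X_i\mid O),\qquad A(O)=V(O)-\frac1m.$$
*We set $A^*(D)=\inf\{A(O):L(O)\le D\}$ and $D_0=L(p_0)$.*

Two scales will recur: a price scale $w=mn^{-1/3}$ and a revenue scale $\rho=mn^{1/3}$. Assumption 1 gives $w\ge1$, and
$$\rho=\frac nm\,w^2=\sqrt{nmw}=\frac{m^2}{w}.$$

Our upper bound uses the following rule, where $h$ is an integer with $1\le h\le w$.

> **Algorithm 1: price list of spacing $h$**
>
> 1. Let $G_h=\{m+1-h,\ m+1-2h,\dots\}\cap[m]$.
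> 2. Return the lowest price $\tau_h\in G_h$ that maximises $R$ over $G_h$.

The auction of [1] is $\tau_1$. Some point of $G_h$ lies within $h$ of $\bar p$, and its expected revenue is at least $\bar R(p_0)-nh^2/m$. Hence
$$L(\tau_h)\le D_0+\rho.\tag{2}$$

## 5 Multi-Party Auctions

### 5.1 Preliminaries

We first locate the profitable prices. Let $Z(p)=N(p)-\mathbb EN(p)$ and $\|Z\|=\max_p|Z(p)|$. In the next lemma, $p$ ranges over $[m]$ and an empty maximum is zero.

**Lemma 1.** *The following hold.*

1. $\mathbb E\|Z\|^2\le Cn$.
2. *For $r\ge w$, we have* $\mathbb E\max_{|p-p_0|>r}(R(p)-R(p_0))^+\le Cm^2/r$.
3. $c\rho\le D_0\le C\rho$.
4. *If $L(O)\le D_0+\rho$, then $\mathbb E|O-\bar p|\le Cw$.*

*Proof.* Fix an ordering of $[m]$, and let $S_k$ count the bids among its first $k$ values. The sequence $(S_k-nk/m)/(1-k/m)$ is a martingale, with variance at most $2nk/m$ when $k\le m/2$. Every $p\in[m]$ is within $m/2$ of $p_0$. Applying Doob's inequality on each side of $p_0$ gives
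$$\mathbb E\max_{|p-p_0|\le r}(Z(p)-Z(p_0))^2\le 16nr/m.$$
Since $\mathbb EZ(p_0)^2\le n$, item 1 follows.

Let $M_r=\max_{|p-p_0|\le r}|pZ(p)-p_0Z(p_0)|$. From the identity
$$pZ(p)-p_0Z(p_0)=p\,(Z(p)-Z(p_0))+(p-p_0)Z(p_0),$$
we obtain $\mathbb EM_r^2\le Cnmr$. Now define
$$W(p)=R(p)-R(p_0)+\frac n{4m}(p-p_0)^2.$$
If $|p-p_0|\ge2$, then $\bar R(p_0)-\bar R(p)\ge\frac n{2m}(p-p_0)^2$. So, for $r\ge w\ge1$, $j\ge0$ and $2^jr<|p-p_0|\le2^{j+1}r$,
$$W(p)\le M_{2^{j+1}r}-\frac n{4m}4^jr^2.$$
Using $(x-y)^+\le x^2/y$ for $y>0$, we get
$$\mathbb E\max_{|p-p_0|>r}W(p)^+\le C\sum_{j\ge0}\frac{nm\,2^jr}{(n/m)4^jr^2}\le\frac{Cm^2}{r}.$$
This proves item 2.

For $|p-p_0|\le w$ we have $W(p)\le M_w+\rho/4$. Therefore $\mathbb E\max_pW(p)\le C\rho$, and in particular $D_0\le C\rho$. Moreover,
$$D_0-L(O)+\frac n{4m}\mathbb E(O-p_0)^2=\mathbb EW(O)\le C\rho.$$
This gives item 4, because $|p_0-\bar p|\le1/2\le w$.

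It remains to bound $D_0$ from below. Suppose first that $n$ exceeds a large absolute constant. Put $p=p_0+\lfloor w\rfloor$, which is at most $m$. The variable $J=N(p_0)-N(p)$ is binomial with variance at least $n^{2/3}/4$, and
$$R(p)-R(p_0)=\lfloor w\rfloor N(p)-p_0J\ \ge\ -\rho-w\|Z\|+p_0(\mathbb EJ-J).$$
With probability at least $c$ we have $\mathbb EJ-J\ge4n^{1/3}$, and the last term is then at least $2\rho$. Hence
$$D_0\ge\mathbb E(R(p)-R(p_0))^+\ge c\rho-w\,\mathbb E\|Z\|\ge(c-Cn^{-1/6})\rho,$$
which suffices.

For bounded $n$, all bids are at least $5m/6$ with probability at least $6^{-n}$. Since $p_0\le2m/3$, we then have $R^*-R(p_0)\ge nm/6\ge\rho/6$. ∎

The next lemma links privacy to revenue. It says that a price with a small advantage can be raised cheaply.

**Lemma 2.** *Let $O$ be a pricing rule. Let $g$ be an integer-valued function with $o\le g(o)\le\min(o+h,m+1)$ for every possible output $o$. Then*
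$$\mathbb E[R(O)-R(g(O))]\le\mathbb E[\bar R(O)-\bar R(g(O))]+2nmh\,A(O).\tag{3}$$
*If also $L(O)\le D_0+\rho$ and $h$ is an integer with $1\le h\le w$, then, for an absolute constant $C_1$,*
$$\mathbb E[R(O)-R(g(O))]\le C_1\sqrt{h/w}\,\sqrt{nmh}+2nmh\,A(O),\tag{4}$$
$$L(\tau_h)\le L(O)+C_1\sqrt{h/w}\,\sqrt{nmh}+2nmh\,A(O).\tag{5}$$

*Proof.* Let
$$a(o)=\frac1n\sum_i\max_x\Pr(X_i=x\mid O=o)-\frac1m.$$
Then $a(o)\ge0$ and $\mathbb Ea(O)\le A(O)$. Given $O=o$, the expected number of bids equal to any specified value is at most $\lambda=n/m+na(o)$. Writing $p=g(o)$, we deduce
$$\mathbb E[N(o)-N(p)\mid O=o]\le(p-o)\lambda,\qquad \mathbb E[N(p)\mid O=o]\ge n-(p-1)\lambda.$$
Since $R(o)-R(p)=o\,(N(o)-N(p))-(p-o)N(p)$, it follows that
$$\begin{aligned}\mathbb E[R(o)-R(p)\mid O=o]&\le(p-o)\big((o+p-1)\lambda-n\big)\\&=\bar R(o)-\bar R(p)+(p-o)(o+p-1)\,n\,a(o).\end{aligned}$$
The last term is at most $2nmh\,a(o)$. Averaging over $o$ proves (3).

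Next, $\bar R(o)-\bar R(p)\le\frac nmh(2|o-\bar p|+h)$. By Lemma 1(4), the expectation of this bound is at most $Cnhw/m=C\sqrt{h/w}\sqrt{nmh}$. This proves (4).

For (5), let $g$ round upwards to $G_h\cup\{m+1\}$. Since $R(m+1)=0$, we have $R(g(O))\le R(\tau_h)$, and (4) applies. ∎

For a price to be optimal, enough bids must lie just above it. The following lemma will show that this condition creates only a small surplus of such bids.

**Lemma 3.** *Let $s>0$, and let $z_1,\dots,z_b$ be real numbers with $z_i>(i-1)/s$. Let $u$ be uniform on the polytope*
$$\{0\le u_1\le\dots\le u_b:\ u_i\le z_i\text{ for all }i\}.$$
*Then, for every $t>0$,*
$$\mathbb E|\{i:u_i\le t\}|\le st+C(1+\sqrt{st}).$$

*Proof.* The case $b=1$ is trivial, so let $b\ge2$. By scaling, assume $s=1$. The polytope is closed under $\vee$ and $\wedge$, so the FKG inequality applies. The count $|\{i:u_i\le t\}|$ is non-increasing in $u$. Its expectation can therefore only grow if we condition on the event that $u_i\le i-1+\eta$ for all $i$.

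For small $\eta>0$, these constraints imply the original ones. The conditional density of $(u_2,\dots,u_b)$ is then proportional to $\min(1,u_2/\eta)$ on its support. As $\eta\to0$, this law converges in total variation to the uniform law on
$$\{0\le v_1\le\dots\le v_{b-1}:\ v_i\le i\text{ for all }i\}.$$
Permuting the $v_i$ at random and rounding them upwards gives a uniform parking function of length $b-1$. It thus suffices to bound the expected number of its entries that are at most $\lceil t\rceil$, and to add one for $u_1$.

Set $\beta_k=e^{-k}k^{k-1}/k!$ and $\gamma_k=\beta_k\beta_{b-k}/\beta_b$. By (1), the expected number of entries equal to $j$ is $\sum_{k=j}^{b-1}\gamma_k$. Summing over $j$ gives $\sum_kk\gamma_k=b-1$. As $\gamma_k=\gamma_{b-k}$, we obtain $\sum_k\gamma_k=2(b-1)/b$, and so $\sum_{k>b/2}\gamma_k\le1$.

Stirling's formula gives $\beta_k=\Theta(k^{-3/2})$, whence $\gamma_k\le Ck^{-3/2}$ for $k\le b/2$. The expected number of entries equal to $j$ is therefore at most $1+C/\sqrt j$. Summing over $j\le\lceil t\rceil$ proves the lemma. ∎

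### 5.2 Advantage and Loss of a Price List

Let $\sigma_h=\min(nh,\sqrt{nmh})$. We write $\mu=nh/m$ for the expected number of bids among $h$ consecutive values. Note that $\sqrt{nmh}=m\sqrt\mu$, and that $\mu\le n^{2/3}$ when $h\le w$.

**Lemma 4.** *For every integer $1\le h\le w$, we have $A(\tau_h)\le C/\sigma_h$.*

*Proof.* Write $\tau=\tau_h$, and let $K=N(\tau)-N(\tau+h)$.

**The best guess.** Suppose that $\tau=p$. Replacing $X_1$ by $p$ changes $R(p')$ by
$$p'\big(\mathbf 1[p\ge p']-\mathbf 1[X_1\ge p']\big).$$
This quantity is maximal at $p'=p$, so $p$ remains the lowest maximiser. For $h=1$, this is Lemma 1 of [1].

It follows that $\Pr(X_1=x,\tau=p)$ is maximal at $x=p$. It is also constant for $p\le x<p+h$. By symmetry between the bidders,
$$V(\tau)=\frac{\mathbb EK}{nh},\qquad A(\tau)=\frac{\mathbb EK-\mu}{nh}.\tag{6}$$
It therefore suffices to prove that $\mathbb EK\le\mu+C(1+\sqrt\mu)$.

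**The bids above the price.** Write $X_i=\lceil mU_i\rceil$, with the $U_i$ independent and uniform on $(0,1)$. Condition on $\tau=p$, on the set of bidders with $X_i\ge p$, and on all other bids. Suppose that this set has size $b\ge1$. Let $u_1\le\dots\le u_b$ be the sorted values of $mU_i-(p-1)$ for its members. They lie in $(0,\ell)$, where $\ell=m+1-p$.

Revenues at prices up to $p$ do not depend on $u$. The remaining constraints are
$$(p+t)\,|\{i:u_i>t\}|\le pb\qquad\text{for each positive multiple }t<\ell\text{ of }h.$$
Equivalently, for each such $t$, we require $u_i\le t$ whenever $(p+t)(b-i+1)>pb$. This last inequality implies $t>(i-1)p/b$. Also, $\ell>(i-1)\ell/b$. Thus $u$ is uniform on a polytope to which Lemma 3 applies, and
$$\mathbb E[K\mid\tau,N(\tau)]\le sh+C(1+\sqrt{sh}),\qquad s=\frac{N(\tau)}{\min(\tau,m+1-\tau)}.\tag{7}$$
This also holds when $b=0$, since then $K=0$.

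**Averaging.** Let $d=|\tau-\bar p|$. If $n\ge512$, then $G_h$ has a point $p'$ within $h\le m/8$ of $\bar p$. If moreover $d>m/4$, the inequality $R(\tau)\ge R(p')$ gives
$$2m\|Z\|\ge\bar R(p')-\bar R(\tau)\ge3nm/64.$$
Hence, for $n\ge512$,
$$\|Z\|\le n/50\quad\Longrightarrow\quad d\le m/4.\tag{8}$$
By Lemma 1(1), $\Pr(d>m/4)\le C/n$. This bound is trivial for $n<512$. Since $K\le n$, the event $d>m/4$ contributes at most $C$ to $\mathbb EK$.

When $d\le m/4$, we have
$$s\le\frac{(n/m)(\bar p+d)+\|Z\|}{\bar p-d}\le\frac nm\left(1+\frac{8d}m+\frac{4\|Z\|}n\right).$$
By (2) and Lemma 1, $\mathbb Ed\le Cw$ and $\mathbb E\|Z\|\le C\sqrt n$. Therefore
$$\mathbb E\big[sh\,\mathbf 1[d\le m/4]\big]\le\mu(1+Cn^{-1/3}).$$
We have $\mu n^{-1/3}\le\sqrt\mu$. Equation (7) and Jensen's inequality now give $\mathbb EK\le\mu+C(1+\sqrt\mu)$. ∎

In passing, for $h=1$ the quantity $K-1$ lies between zero and the number of tied pairs of bids. So (6) gives $\frac1n\le V(\tau_1)\le\frac1n+\frac{n-1}{2m}$. The limit conjectured in [1] is thus an elementary consequence of symmetry.

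**Lemma 5.** *If $h\le w$ is one of $1,2,4,\dots$, then $L(\tau_h)\le C\sigma_h$.*

*Proof.* Rounding the optimal price down to $G_h$ loses at most $n(h-1)$. If the optimal price is below all of $G_h$, then it is at most $h-1$, so $R^*\le n(h-1)$. In both cases the shortfall is at most $n(h-1)$, which settles $h\le m/n$.

For $h>m/n$, let $h_1$ be the least of $1,2,4,\dots$ that is at least $m/n$. Then
$$L(\tau_{h_1})\le n(h_1-1)\le2m\le2\sqrt{nmh_1}.$$
For $k\ge h_1$ with $2k\le w$, apply (5) to $O=\tau_k$ with spacing $2k$, as (2) allows. Lemma 4 gives
$$L(\tau_{2k})\le L(\tau_k)+C\sqrt{nmk}.$$
Summing this geometric series proves the claim. ∎

We can now state our upper bound.

**Theorem 1.** *Under Assumption 1, for every $0\le D\le D_0$ there is a spacing $h$ such that*
$$L(\tau_h)\le D\qquad\text{and}\qquad A(\tau_h)\le\frac{C}{D+\min(n,\sqrt{nm})}.$$

*Proof.* Choose the largest power of two $h\le w$ with $L(\tau_h)\le D$. The value $h=1$ always qualifies.

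If $2h>w$, then $\sigma_h\ge\rho/2\ge cD$ by Lemma 1(3). Otherwise, Lemma 5 gives $D<L(\tau_{2h})\le C\sigma_h$. In both cases $D+\sigma_1\le C\sigma_h$, and Lemma 4 concludes the proof. ∎

### 5.3 Deriving a Lower Bound for Every Pricing Rule

Inequality (5) says that a rule with small loss and small advantage forces a price list to have small loss. We now show that the loss of a price list is in fact large.

**Lemma 6.** *There are absolute constants $\mu_0\ge1$ and $c_1>0$ such that, for every even $h\le w$ with $nh/m\ge\mu_0$,*
$$L(\tau_h)\ge c_1\sqrt{nmh}.$$

*Proof.* We show that the price $\tau+h/2$ often beats $\tau=\tau_h$. Since $\mu_0\le\mu\le n^{2/3}$, choosing $\mu_0$ large ensures that $n$ is large.

Let $K$ be as in Lemma 4, and put $k_0=hN(\tau)/(\tau+h)$. Then
$$\Delta:=R(\tau)-R(\tau+h)=(\tau+h)(K-k_0)\ge0.$$
Apply (4) to $O=\tau$ and $g(o)=o+h$. With Lemma 4, this gives $\mathbb E\Delta\le Cm\sqrt\mu$.

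By Markov's inequality and Lemma 1(1), with probability at least $1/2$ we have both $\Delta\le Cm\sqrt\mu$ and $\|Z\|\le n/50$. By (8), the second condition implies $\tau\ge m/4$ and $N(\tau)\ge n/5$, so that $k_0\ge\mu/10$. Hence the event
$$\mathcal F=\left\{\tau\ge m/4,\quad \mu/10\le K\le k_0+C_2\sqrt\mu\right\}$$
has probability at least $1/2$, for an absolute constant $C_2$ that does not depend on $\mu_0$.

Condition on all the counts $N(p)$ with $p\in G_h$. They determine $\tau$, $K$, $k_0$ and whether $\mathcal F$ holds. The number $J$ of bids in $[\tau,\tau+h/2)$ is conditionally binomial with parameters $K$ and $1/2$, and
$$R(\tau+h/2)-R(\tau)=\frac h2N(\tau)-\left(\tau+\frac h2\right)J\ \ge\ \left(\tau+\frac h2\right)\left(\frac{k_0}2-J\right).$$
On $\mathcal F$, the conditional variance of $J$ is at least $\mu/40$. For large enough $\mu_0$, we therefore have
$$J\le K/2-(C_2/2+1)\sqrt\mu$$
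with conditional probability at least $c$. In that case $k_0/2-J\ge\sqrt\mu$, and so $R^*-R(\tau)\ge m\sqrt\mu/4$. Taking expectations proves the lemma. ∎

This leads to our main result.

**Theorem 2.** *Under Assumption 1, let $0<\theta\le1$ and $0\le D\le(1-\theta)D_0$. Every pricing rule $O$ with $L(O)\le D$ satisfies*
$$A(O)\ge\frac{c\,\theta^2}{D+\min(n,\sqrt{nm})}.$$

*Proof.* Write $A=A(O)$. We first prove that
$$A\ge c\,\theta^2/\rho.\tag{9}$$
Let $r\ge w$ be an integer. Set $O'=O$ if $|O-p_0|\le r$, and $O'=p_0$ otherwise. Then $A(O')\le A$, and Lemma 1(2) gives
$$\mathbb E[R(O)-R(O')]\le Cm^2/r.$$
Apply (3) to $O'$, with $h=2r$ and the constant function $g=\min(p_0+r,m+1)$. The two terms involving $g$ cancel, leaving
$$\mathbb ER(O')\le\mathbb E\bar R(O')+4nmrA\le\bar R(p_0)+4nmrA.$$
On the other hand, $\mathbb ER(O)-\bar R(p_0)=D_0-L(O)\ge\theta D_0\ge c\theta\rho$. Thus
$$c\theta\rho\le C\rho\,\frac wr+4\rho^2A\,\frac rw.$$
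Taking $r=\lceil C'w/\theta\rceil$, for a large absolute constant $C'$, proves (9).

We now distinguish two cases.

**Case 1: $n+256D>m/32$.** Here
$$m+\sqrt{nm}\le C(D+\sigma_1).$$
Indeed, if $n\le m$, the left side is at most $2m$ and $\sigma_1=n$. If $n>m$, it is at most $2\sqrt{nm}=2\sigma_1$.

Let $h$ be the least even integer with $nh/m\ge\mu_0$ and $c_1\sqrt{nmh}\ge4D$. Then
$$\sqrt{nmh}\le C(\sqrt{nm}+m+D)\le C(D+\sigma_1).$$
It therefore suffices to show that $A\ge c\theta^2/\sqrt{nmh}$.

Fix an absolute constant $0<c_2\le1$ with $C_1\sqrt{c_2}\le c_1/4$. If $h>c_2w$, then $\sqrt{nmh}\ge\sqrt{c_2}\,\rho$, and (9) suffices. If $h\le c_2w$, then Lemma 6 and (5) give
$$c_1\sqrt{nmh}\le L(\tau_h)\le D+\frac{c_1}4\sqrt{nmh}+2nmhA.$$
Since $D\le\frac{c_1}4\sqrt{nmh}$, we obtain $A\ge c_1/(4\sqrt{nmh})$.

**Case 2: $n+256D\le m/32$.** We show that some bid often lies just above the price. We have $R^*\le nm$ and $\mathbb ER^*\ge\bar R(p_0)\ge nm/4$. Hence $R^*\ge nm/8$ with probability at least $1/8$. By Markov's inequality, the event
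$$R^*\ge nm/8\quad\text{and}\quad R^*-R(O)\le16D$$
has probability at least $1/16$.

On this event, $N(O)\ge R(O)/m\ge n/8-16D/m\ge n/16$. The lowest bid $y\ge O$ then satisfies
$$(y-O)N(O)=R(y)-R(O)\le16D,$$
so $y-O\le256D/n$.

For each bidder $i$ and each fixed integer $j$, we have $\Pr(X_i=O+j)\le V(O)$. A union bound gives $(n+256D)\,V(O)\ge1/16$. Therefore
$$A\ge\frac1{16(n+256D)}-\frac1m\ge\frac1{32(n+256D)}.$$
In this case $\sigma_1=n$, so the proof is complete. ∎

**Corollary 1.** *Under Assumption 1, the following hold with absolute implied constants.*

1. *$A^*(D)=0$ if and only if $D\ge D_0$, and $D_0=\Theta(mn^{1/3})$.*
2. *For $0\le D\le0.99D_0$, we have $A^*(D)=\Theta\big(1/(D+\min(n,\sqrt{nm}))\big)$.*
3. *If $n\le m$, then for every $D\ge0$,*
$$\sup_{L(O)\le D}\ \min_i\mathrm H(X_i\mid O)=\log\min(m,n+D)+\mathcal O(1).$$

*Proof.* The constant price $p_0$ has advantage zero. Items 1 and 2 then follow from Lemma 1(3) and Theorems 1 and 2.

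The left side of item 3 equals $-\log(1/m+A^*(D))$. For $D\le0.99D_0$, apply item 2. For larger $D$, we have $D\ge cm$ and $A^*(D)\le C/m$, so both sides equal $\log m+\mathcal O(1)$. ∎

Recall that a rule is $\varepsilon$-differentially private if changing one bid multiplies the probability of each output by at most $e^\varepsilon$.

**Corollary 2.** *There is an absolute constant $\varepsilon_0>0$ such that, under Assumption 1 with $n\le m$ and $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-differentially private pricing rule has loss at least $c\,m\min(1/\varepsilon,n^{1/3})$.*

*Proof.* Such a rule satisfies $\Pr(O=o\mid X_i=x)\le e^\varepsilon\Pr(O=o)$. So $A(O)\le2\varepsilon/m$ when $\varepsilon\le1$. If $L(O)>D_0/2$, we apply Lemma 1(3). Otherwise, Theorem 2 gives $L(O)+n\ge cm/\varepsilon$. The term $n\le m$ can be absorbed when $\varepsilon_0$ is small. ∎

## 6 Exact Constants for a Fixed Number of Parties

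We now fix $n$ and let $m$ grow. Implied constants in this section may depend on $n$. We write $\tau=\tau_1$ for the optimal price and $B=N(\tau)$ for the number of buyers at that price.

### 6.1 Preliminaries

Consider the auction with independent uniform bids $U_1,\dots,U_n$ in $[0,1]$. Define
$$\phi_k(p)=n\Pr(\text{the optimal price is }U_1\text{ and exactly }k\text{ parties buy}\mid U_1=p).$$
Let $\Phi_k=\sum_{j\ge k}\phi_j$ and $\Phi=(\Phi_1,\dots,\Phi_n)$. With $\|\cdot\|_2$ denoting the Euclidean norm, set
$$I_n=\int_0^1\|\Phi(p)\|_2\,dp,\qquad \kappa_n=\frac{I_n^2}{2n}.$$

We couple the two auctions by $X_i=\lceil mU_i\rceil$. Consider the differences $jU_i-kU_{i'}$, for $i\ne i'$ and $j,k\in[n]$. Their signs determine which party sets the price and how many parties buy. Call the bids *$\delta$-separated* if all these differences exceed $\delta$ in absolute value.

Each difference involves a variable other than $U_1$. So separation fails with probability $\mathcal O(\delta)$, even conditionally on $U_1$. It follows that every $\phi_k$ is Lipschitz.

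Moreover, $jX_i-kX_{i'}$ is within $n$ of $m(jU_i-kU_{i'})$. The two auctions thus have the same signs when the bids are $(n/m)$-separated. Uniformly in $x$ and $k$, we obtain
$$\Pr(X_1=\tau=x,\ B=k)=\frac{\phi_k(x/m)+\mathcal O(1/m)}{nm}.\tag{10}$$
Ties between bids have probability $\mathcal O(1/m)$. By symmetry, for every interval $J\subseteq[0,1]$,
$$\Pr(\tau/m\in J,\ B\ge k)=\int_J\Phi_k+\mathcal O(1/m).\tag{11}$$

### 6.2 Asymptotic Behaviour of the Least Advantage

**Theorem 3.** *Fix $n\ge1$, with bids as in Assumption 1. If $m\to\infty$, $D\to\infty$ and $D/m\to0$, then*
$$D\cdot A^*(D)\longrightarrow\kappa_n.$$

*Proof.* Since $D/m\to0$, it suffices to prove the statement with vulnerability in place of advantage.

**Lower bound.** Let $L(O)\le D$, and put $\delta=\sqrt{D/m}$. Then $\delta\to0$ and $\delta m\to\infty$. With probability $1-\mathcal O(\delta)$, the bids are $2\delta$-separated and
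$$R^*-R(O)\le\delta m<R^*.$$
Call this event $\mathcal G$. On $\mathcal G$, for large $m$, every bid other than $\tau$ yields revenue below $R^*-\delta m$. The lowest bid $y\ge O$ exists because $R(O)>0$, and it satisfies $R(y)\ge R(O)$. Hence $y=\tau$. On $\mathcal G$, we therefore have
$$R^*-R(O)=B(\tau-O),\qquad 0\le\tau-O\le\delta m.$$

For each possible output $o$, define
$$v(o)=\max_x\Pr(O=o,\tau=x),\qquad q_k(o)=\Pr(\mathcal G,\ O=o,\ B\ge k),$$
and let $q(o)=(q_1(o),\dots,q_n(o))$. Since $\tau$ is one of the bids, $\sum_ov(o)\le nV(O)$.

A measure on the non-negative integers with total mass $q$ and atoms at most $v$ has first moment at least $q^2/(2v)-q/2$. To see this, spread each atom uniformly over the following unit interval. This adds $q/2$ to the moment and produces a density bounded by $v$, whose moment is at least $q^2/(2v)$.

We apply this fact to $\tau-O$ on each of the events defining $q_k(o)$. This gives
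$$D\ \ge\ \sum_{k=1}^n\mathbb E\big[(\tau-O)\,\mathbf 1_{\mathcal G}\,\mathbf 1[B\ge k]\big]\ \ge\ \sum_o\frac{\|q(o)\|_2^2}{2v(o)}-\frac n2.$$
By the Cauchy–Schwarz inequality,
$$2nV(O)\left(D+\frac n2\right)\ge\Big(\sum_o\|q(o)\|_2\Big)^2.$$

Fix a finite partition of $[0,1]$ into intervals $J$. By (11), $\tau/m$ lies within $\delta$ of an endpoint with probability $o(1)$. The triangle inequality and (11) then give
$$\sum_o\|q(o)\|_2\ \ge\ \sum_J\Big\|\sum_{o:\,o/m\in J}q(o)\Big\|_2=\sum_J\Big\|\int_J\Phi\Big\|_2+o(1),$$
uniformly over the rules $O$. As the partition is refined, the last sum tends to $I_n$. Hence $\liminf D\,A^*(D)\ge\kappa_n$.

**Upper bound.** The rule grants a random discount, and reserves the smallest discounts for the auctions with the most buyers.

Fix $0<\eta<1$, on which implied constants may now depend. Choose step functions $\psi_k$ with $\phi_k+\eta\le\psi_k\le\phi_k+2\eta$. Set
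$$\Psi_k=\sum_{j\ge k}\psi_j,\qquad \Psi_{n+1}=0,\qquad \nu=\|(\Psi_1,\dots,\Psi_n)\|_2,\qquad I=\int_0^1\nu,\qquad \lambda=\frac{2(1-\eta)D}{I}.$$

> **Algorithm 2: discounted price**
>
> 1. Compute $\tau$ and $B$.
> 2. Draw $T$ uniformly from the integers in $[\lambda\Psi_{B+1}/\nu,\ \lambda\Psi_B/\nu)$, where all functions are evaluated at $\tau/m$.
> 3. Return $O=\max(1,\tau-T)$.

The intervals in step 2 lie in $[0,\lambda)$ and have length $\Theta(\lambda)$. For a given $\tau$, they are disjoint for different values of $B$.

Lowering the price retains every buyer, so $L(O)\le\mathbb E[BT]$. By (10), for large $m$ we have $\Pr(\tau=x,B=k)\le\psi_k(x/m)/m$. Also,
$$\sum_kk\,\psi_k(\Psi_k+\Psi_{k+1})=\sum_kk\,(\Psi_k^2-\Psi_{k+1}^2)=\nu^2.$$
Consequently,
$$L(O)\le(1+o(1))\int_0^1\sum_kk\,\psi_k\,\frac{\lambda(\Psi_k+\Psi_{k+1})}{2\nu}=(1+o(1))\frac{\lambda I}2,$$
which is eventually at most $D$.

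The rule is symmetric, so it remains to bound $\mathrm V(X_1\mid O)$. The output $1$ contributes at most $1/m$. Fix an output $o\ge2$ and a guess $x$. Given the bids, each value of $T$ has probability $\mathcal O(1/\lambda)$. Hence
$$\Pr(X_1=x,\ \tau\ne x,\ O=o)\le\sum_{i\ne1}\ \sum_{0\le t<\lambda}\Pr(X_1=x,X_i=o+t)\cdot\mathcal O(1/\lambda)=\mathcal O(m^{-2}).$$
If $\tau=x$, at most one value of $B$ permits $T=x-o$. So (10) gives
$$\Pr(X_1=\tau=x,\ O=o)\le(1+o(1))\frac{\nu(x/m)}{nm\lambda},$$
and this probability vanishes unless $o\le x<o+\lambda$.

Since $\nu$ is a step function, $\nu(x/m)=\nu(o/m)$ throughout this range, except for $\mathcal O(\lambda)$ outputs $o$. Maximising over $x$ and summing over $o$ yields
$$V(O)\le(1+o(1))\frac I{n\lambda}+\mathcal O(1/m).$$
Thus $\limsup D\,A^*(D)\le I^2/(2n(1-\eta))$. Letting $\eta\to0$ completes the proof. ∎

**Corollary 3.** *We have $\kappa_1=1/2$, $\kappa_2\approx0.32$, $\kappa_3\approx0.29$ and $\lim_{n\to\infty}\kappa_n=1/4$.*

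*Proof.* For $n=1$, we have $\phi_1=1$.

For $n=2$, a bid $p$ sets the price with one buyer if the other bid is below $p/2$. It does so with two buyers if the other bid lies between $p$ and $2p$. So $\phi_1=p$ and $\phi_2=2\min(p,1-p)$, which gives
$$\kappa_2=\frac14\left(\frac{\sqrt{13}}8+\int_0^{1/2}\sqrt{5u^2+2u+1}\,du\right)^2.$$

For $n=3$, let the other bids be $y\ge z$. Up to null sets, $p$ sets the price with:

* one buyer if $y<p/2$ and $z<p/3$;
* two buyers if $p<y<2p$ and $z<2p/3$;
* three buyers if $p<z<3p/2$ and $y<3p$.

With $\alpha=\min(p/2,1-p)$ and $\alpha'=\min(2p,1-p)$, we obtain
$$\phi_1=\tfrac23p^2,\qquad \phi_2=4p\min(p,1-p),\qquad \phi_3=3\alpha(2\alpha'-\alpha).$$
The stated decimals come from evaluating the integrals numerically: $I_2\approx1.133$ and $I_3\approx1.316$.

For the limit, let $Q$ be the optimal price of the continuous auction, which has density $\Phi_1$. Let $B'$ and $B''$ be conditionally independent copies of its number of buyers given $Q$. Then
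$$\|\Phi(p)\|_2^2=\Phi_1(p)^2\,\mathbb E[\min(B',B'')\mid Q=p],$$
and so
$$\kappa_n=\frac12\left(\mathbb E\sqrt{\mathbb E\big[\min(B',B'')/n\mid Q\big]}\right)^2.$$
By the Glivenko–Cantelli theorem, $Q$, $B'/n$ and $B''/n$ tend to $1/2$ in probability. Bounded convergence gives $\kappa_n\to1/4$. ∎

## 7 Discussion

When $n$ is large and $m$ is much larger, our results describe three stages.

* While the loss $D$ is below $n$, the best min-entropy stays within a constant of $\log n$.
* Between $n$ and $m$, it equals $\log D+\mathcal O(1)$, so the cost grows exponentially with the number of bits protected.
* Between $m$ and $0.99D_0$, the least leakage $\log(1+mA^*(D))$ is $\Theta(m/D)$ bits.

Complete protection of each bid costs $D_0$. This is a fraction $\Theta(n^{-2/3})$ of the expected optimal revenue, and hence a constant fraction with two or three parties.

As in [1], we take the bids as given and uniformly distributed, and the attacker sees only the price and targets one bid. We do not treat other priors, strategic bidding, coalitions or the range $n>m^3$.

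Two quantitative questions also remain open. We do not claim that the factor $\theta^2$ describes how $A^*(D)$ vanishes as $D$ approaches $D_0$. We also do not know the exact leading constant in the range $m\ll D\ll mn^{1/3}$, which Theorem 3 does not cover.

## 8 Conclusion

The price of a digital goods auction reveals information about the bids, and a seller can reduce this leakage by giving up revenue. For independent uniform bids with $n\le m^3$, we determined the best trade-off up to absolute constants for all losses up to $0.99D_0$. We showed that the leakage can vanish exactly when the allowed loss reaches $D_0$. In the former range, no randomised single-price rule improves on an evenly spaced price list by more than a constant factor. For a fixed number of parties and $1\ll D\ll m$, we found the exact constant, which is approached by discounts that depend on the number of buyers.
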